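# Test-time training multiplies the depth of in-context learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A transformer can use the examples in its prompt by attending to them (in-context learning, ICL) or by taking gradient steps on them (test-time training, TTT). Existing theory bounds the risk of particular TTT algorithms, but does not determine what gradient steps add to the best frozen model. We answer this question for every distribution of bounded regression tasks, in the many-shot regime where labels are so noisy that more examples are needed than the model can address individually. A smooth softmax transformer with $L$ bidirectional layers, polynomial size and fixed head dimension, trained for $T$ steps at test time, has exactly the power of $(L+1)(T+1)-1$ rounds of statistical queries. If the key–value cache is held fixed during training, the number is $L+T$. The lower bound is unconditional. It allows polynomially large logits, every context length up to exponential, and exponentially long chains of thought. As consequences, we compute the optimal risk on a Gaussian multi-index model as a function of $L$ and $T$, and we exhibit two link functions between which a frozen one-layer transformer cannot adapt, although one gradient step can.

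## 1 Introduction

In-context learning (Brown et al., 2020) lets a pretrained transformer solve a new task from examples while its weights stay fixed. Test-time training (Sun et al., 2020) also updates the weights on those examples. It improves few-shot reasoning (Akyürek et al., 2025), and on long contexts it can outperform spending the same compute on thinking tokens (Bansal et al., 2025).

Theory has so far analyzed specific algorithms. Gozeten et al. (2025) treat one gradient step on a linear transformer. Kuwataka and Suzuki (2025) prove that TTT lets a one-layer softmax transformer learn single-index models whose link function changes from task to task, and they argue that ICL alone struggles with such changes. These guarantees do not exclude a better choice of frozen weights. Our first question is therefore:

> *What can test-time training learn that no frozen transformer of the same depth can?*

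Additional layers can imitate gradient descent (Bai et al., 2023), so a full answer has to be quantitative:

> *How many layers is a gradient step worth?*

### 1.1 Our contribution

We measure layers and gradient steps in the same unit, the number of adaptive rounds of a statistical query (SQ) algorithm.

**Theorem 1.1 (Informal).** *Consider any distribution of bounded regression tasks, with label noise at least a suitable polynomial in the model size. Up to polynomial factors in the other resources, depth-$L$ transformers with $T$ test-time gradient steps attain the same risk as SQ algorithms with*
$$R=(L+1)(T+1)-1$$
*rounds. If training reuses a fixed key–value cache, the same holds with $R=L+T$.*

The result has three features.

- **Matching bounds for every task distribution.** The lower bound ranges over pretrained weights, test-time losses and optimizers. The upper bound needs only uniform attention, the squared loss and plain gradient descent.
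- **Finite prompts and sharp attention.** We take no infinite-context limit and assume no complexity conjecture. The network may be exponentially sensitive to individual examples.
- **Explicit separations.** On a Gaussian multi-index model, a frozen transformer needs exactly $LT+L+T$ layers to match $T$ steps at depth $L$. On a single-index model, adapting to the link function costs exactly one round.

### 1.2 Related works

**Test-time training.** Besides the works above, Wakayama (2026) studies when TTT helps in a locally linear model. Bansal et al. (2025) introduce TTT with a fixed cache and explain its advantage over thinking tokens by attention margins in retrieval. We know of no earlier characterization of what $T$ steps at depth $L$ can learn.

**Depth of transformers.** Raj and Reddy (2026) view the layers of a generalized linear attention model as adaptive rounds of pooling, and we adopt this viewpoint. They compare depths at equal total communication, whereas we give the shallower model any polynomial width. Sanford et al. (2024) and Chen et al. (2024) prove depth lower bounds by communication arguments for combinatorial inputs, rather than i.i.d. examples.

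**Gradients, memory and statistical queries.** The closest characterization is that of Abbe et al. (2021). They show that gradient descent equals SQ learning (Kearns, 1998) at coarse precision, and equals general sample-based learning at fine precision when the model is large enough. We treat exact arithmetic with a model smaller than the sample, and we count rounds. Steinhardt et al. (2016) simulate short messages by statistical queries, at a cost exponential in the message length. Our Lemma C.1 adapts the truncation method of memory–sample lower bounds (Raz, 2017; Garg et al., 2018). Garg et al. (2021) showed that label noise increases the memory required, and Lyu et al. (2023) treat several passes. Those bounds do not count rounds of adaptivity, since one streaming pass can perform many.

## 2 Preliminaries and problem settings

**Notations.** $C$ is an absolute constant that may change from line to line, and $t_+=\max(t,0)$. Inner products and norms are Euclidean for vectors and in $L^2(\nu)$ for functions. All maps are jointly measurable.

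### 2.1 In-context learning with noisy labels

Fix an input distribution $\nu$ on a space $\mathcal X$. A task is a function $f:\mathcal X\to[-1,1]$ drawn from a prior $\pi$. At noise level $\tau\ge1$, the prompt consists of $N$ independent examples and an independent query:
$$x_1,\dots,x_N,x\sim\nu,\qquad y_i\in\{-\tau,\tau\},\qquad \mathbb E[y_i\mid x_i,f]=f(x_i).$$
Equivalently, an example is informative with probability $1/\tau$ and is otherwise a distractor with a random sign. The risk of a prediction $\hat y\in[-1,1]$ is $\mathcal R=\mathbb E(\hat y-f(x))^2$.

### 2.2 Statistical queries and index models

**Definition 2.1.** An *$(R,Q)$-algorithm* runs for $R$ rounds. In each round it chooses $Q$ functions $\phi:\mathcal X\to[-1,1]$, depending on earlier answers. For each it receives a multiple of $1/Q$ in $[-1,1]$, which is *valid* if it is within $1/Q$ of $\langle f,\phi\rangle$. It then outputs $\hat f:\mathcal X\to[-1,1]$. We set
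$$\mathrm{SQ}_\pi(R,Q)=\inf_{\text{algorithms}}\ \mathbb E_{f\sim\pi}\ \max_{\text{valid answers}}\|\hat f-f\|^2 .$$

For two-valued labels and known $\nu$, these correlational queries are as strong as general ones (Bshouty and Feldman, 2002).

We use two examples. In both, directions are independent and uniform on $\{\pm d^{-1/2}\}^d$.

1. **Single-index model with link shift.** Let $x\sim\mathcal N(0,I_d)$ and $f(x)=\sigma_\pm(\langle\beta,x\rangle)$ with a uniform sign, where
$$\sigma_\pm(z)=\tfrac12\big(\sin z\pm\cos(\sqrt d\,z)\big).$$
2. **Staircase with $K$ indices.** Let $x=(x^1,\dots,x^K)\sim\mathcal N(0,I_{Kd})$, $z_j=\langle\beta_j,x^j\rangle$, $z_0=0$, and
$$f(x)=\frac1K\sum_{j=1}^K\cos(\sqrt d\,z_{j-1})\sin z_j .$$

These combine the ideas of masked parities (Kasiviswanathan et al., 2011), periodic neurons (Shamir, 2018) and staircases (Abbe et al., 2022).

### 2.3 Student model

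Let $M\ge2$ be a size parameter. A map $F(\xi;w)$ is *regular* if it is $C^2$ in the vector $w$, and $F$ and its first two derivatives in $w$ have norm at most $e^M$. Its dependence on $\xi$ is arbitrary.

A transformer of depth $L$, head dimension $\kappa$ and size $M$ has trainable parameters $\theta$. Token $i$ has a description $\xi_i$ and initial state $h_i^0=0$. In layer $\ell$, each of at most $M$ heads computes $(q_i,k_i,v_i)$ as a regular function of $(\xi_i;h_i^{\ell-1},\theta)$, where $q_i,k_i\in\mathbb R^\kappa$ have norm at most $M$. The head returns
$$o_i=\frac{\sum_j e^{\langle q_i,k_j\rangle}v_j}{\sum_j e^{\langle q_i,k_j\rangle}},$$
with $j$ ranging over the attended tokens. The state $h_i^\ell$ is a regular function of $\xi_i$ and of $(h_i^{\ell-1},\theta)$ and the head outputs. States, values and $\theta$ have dimension at most $M$.

**Remark 2.2.** Regular maps include embeddings, positional encodings, residual connections, smooth normalizations and smooth MLPs, after a cutoff outside the range they visit. Linear attention of any polynomial head dimension is included with $\kappa=1$, by averaging key–value outer products.

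### 2.4 Training algorithm

An *$(L,T)$-learner* is any instance of Algorithm 1.

> **Algorithm 1: Test-time training and prediction**
>
> In pass $t$, example $i$ has description $\xi_i=(t,i,x_i,y_i)$ and attends to a prescribed nonempty set $I_t\subseteq\{1,\dots,N\}$.
>
> **Training.** For $t=0,\dots,T-1$, run pass $t$ and set
> $$\mathcal L_t(\theta)=\frac1N\sum_{i}\mathrm{loss}(\xi_i;h_i^L,\theta),\qquad \theta_{t+1}=U_t\big(\theta_t,\nabla\mathcal L_t(\theta_t)\big).$$
> Here the loss is regular and $U_t$ is $e^M$-Lipschitz.
>
> **Prediction.** Run pass $T$ at $\theta_T$, then append at most $e^M$ thought tokens. Each is described by the symbols emitted before it. It attends to $I_T$ and to a prescribed set of thought tokens up to itself. It samples one of at most $M$ symbols, with probabilities given by a regular function of its final state. The last token instead outputs $\hat y\in[-1,1]$ through a regular map.

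All maps, $\theta_0$ and the sets $I_t$ may depend on the query $x$ and on an independent random seed. A learner is *cached* if $I_t=I_0$ and the keys and values of the examples are computed once, at $\theta_0$, and treated as constants afterwards. Otherwise it is *full*. Frozen ICL is the case $T=0$.

**Remark 2.3.** The update rule covers low-rank adaptation, momentum and stagewise training. The dependence of the loss on $(t,i)$ covers mini-batches. A token may carry a second, label-free stream with its own heads, so the usual supervised objective is included.

## 3 Background

For polynomial single-index tasks with direction in an $r$-dimensional subspace, Kuwataka and Suzuki (2025) obtain excess absolute error $\tilde O(m^{-1/2}+\sqrt{r^{3/2}/N})$ by TTT at width $m$. They contrast this with the frozen predictor of Nishikawa et al. (2025). Two obstacles stand between that comparison and a lower bound for all frozen models.

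**(i) The task must require adaptivity.** A bounded family lying in a linear space of polynomial dimension is learnable in one SQ round, by Lemma B.1. Polynomials of constant degree span such a space, which is why our examples use oscillating links.

**(ii) A finite prompt is not an SQ oracle.** Replacing attention averages by expectations causes errors of order $N^{-1/2}$. A network can amplify these errors and use them to extract individual examples, as in Abbe et al. (2021). A lower bound must show that whatever it extracts in this way is useless.

## 4 Main result

Throughout, $R=(L+1)(T+1)-1$ for full learners and $R=L+T$ for cached learners.

**Theorem 1.1 (Formal).** *There is an absolute constant $C$ such that the following holds for all $\nu,\pi$, all $L\ge1$, $T\ge0$ and $\delta\in(0,1)$.*

*(a) Suppose that $L,T,\kappa,\log N,\log(1/\delta)\le M$ and $\tau\ge(CM)^{3\kappa+17}/\delta$. Then every $(L,T)$-learner of size $M$ and head dimension $\kappa$ satisfies*
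$$\mathcal R\ \ge\ \mathrm{SQ}_\pi(R,Q)-\delta\qquad\text{for every integer }Q\ge(CRN/\delta)^6 .$$

*(b) Let $Q,\tau\ge1$, $M\ge C(RQ+\log(\tau/\delta))$ and $N\ge C\tau^2RQ^3\log(3Q/\delta)$. Then some $(L,T)$-learner of size $M$ satisfies*
$$\mathcal R\ \le\ \mathrm{SQ}_\pi(R,Q)+\delta .$$
*It has one uniform attention head per layer, runs gradient descent with step size $1$ on the squared loss, and predicts with a single token.*

The proof is in Appendix F. The two corollaries below are proved in Appendix G.

**Corollary 4.1.** *Fix $L$ and $T$. For any sequence of priors $(\pi_d)$ the following are equivalent.*

1. *There is a constant $\kappa$ such that, for all $d,\delta,\tau$, some $(L,T)$-learner of head dimension $\kappa$ and size $\mathrm{poly}(d,1/\delta,\log\tau)$ has risk at most $\delta$ at some context length $N\le\mathrm{poly}(d,1/\delta,\tau)$.*
2. *For all $d,\delta$, we have $\mathrm{SQ}_{\pi_d}(R,Q)\le\delta$ for some $Q\le\mathrm{poly}(d,1/\delta)$.*

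**Corollary 4.2.** *Fix integers $\kappa\ge1$ and $a\ge5$. Let $M=d^a$, $\tau=M^{3\kappa+18}$, $K,L,T\le d$ and $\tau^2d^9\le N\le e^{d/40}$. Let $\mathcal R^*$ be the infimum of the risk over $(L,T)$-learners of size $M$ and head dimension $\kappa$. As $d\to\infty$,*
$$\text{staircase:}\quad K^2\,\mathcal R^*=\frac{1-e^{-2}}4\,(K-R)_++O(1/d),$$
$$\text{link shift:}\quad \mathcal R^*=\tfrac18\,\mathbf 1\{R=1\}+O(1/d).$$
*The lower bounds hold for every $N\le e^{d/40}$. If the link is fixed to $\sigma_+$ or to $\sigma_-$, then $\mathcal R^*=O(1/d)$ already for $R=1$.*

**(i) The value of a gradient step.** A full step is worth $L+1$ layers, and a cached step is worth one. Thought tokens do not enter the formula. This is compatible with the computational power of chain of thought (Merrill and Sabharwal, 2024), which relies on reading input tokens individually.

**(ii) The adaptability to the link function.** A frozen one-layer transformer can learn either link alone, but fails when the link varies. One gradient step removes the error, and so does a second layer. This agrees qualitatively with the experiment of Kuwataka and Suzuki (2025), in which a frozen two-layer model adapted to varying links. For a frozen one-layer model without thoughts, the head dimension can be arbitrary: any logit of magnitude at most $M^2$ can be written as a scalar key depending on $x$.

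**(iii) The role of the noise.** Some condition of the form $\tau\ge M^{\Omega(1)}$ is needed. If the prompt fits into one state, a single head can copy it there, and the following map can compute the Bayes predictor. Similarly, keys can address $M^{\Omega(\kappa)}$ examples, which thought tokens could then read one by one.

### 4.1 Proof sketch

#### 4.1.1 From transformers to sums

A Taylor expansion of the exponential replaces each layer by a few sums over the examples. A gradient can be approximated by finite differences evaluated in parallel, so a training step takes $L+1$ rounds of sums. Thought tokens need only the sums of the last pass. These sums are exact and can encode individual examples, so obstacle (ii) remains.

#### 4.1.2 Splitting the task into levels

We run one canonical SQ algorithm, which in each round queries the top eigenfunctions of the posterior second moment of $f$. Its successive posterior means split $f$ into $R+1$ levels. Given the first $j-2$ rounds, level $j$ is nearly orthogonal to every fixed function. Because the labels are noisy, each example can be regarded as carrying just one level.

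#### 4.1.3 One level per round

A sum over all examples splits into one partial sum per level, and we reveal all of these. The transcript then imposes a separate small-memory constraint on the examples of each level. A martingale argument shows that a weak, nearly orthogonal signal cannot noticeably lower the probability of such a constraint. By induction, the first $r$ rounds are insensitive to levels above $r$.

#### 4.1.4 Writing answers into the weights

For the upper bound, each layer answers one round. The gradient step answers one more and copies all $L+1$ answers into $\theta$, so that the next pass continues from there.

## 5 Conclusion

In the noisy many-shot regime, the power of a test-time learner depends on its depth and its number of full gradient steps only through the product $(L+1)(T+1)$. The gain comes from encoding the examples again with updated weights. With a fixed cache, the product becomes a sum.

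**Future work and limitation.** **(i) Architecture:** We assume bidirectional attention among the examples, and our proof does not cover causal masks. Polynomial noise suffices only for fixed head dimension. **(ii) Data:** The input distribution is fixed and the labels take two values. We have not optimized the polynomial exponents. **(iii) Pretraining:** Part (b) shows that suitable maps exist, with no bound on their computational cost beyond that of the SQ algorithm they implement. It does not show that pretraining finds them.

## A From transformers to sums

An *$(R,S)$-sum protocol* uses a finite abelian group $G$ with $\log|G|\le S$. In round $r=1,\dots,R$ it announces
$$Z_r=\sum_{i=1}^N\psi_{r,i}(x_i,y_i;Z_1,\dots,Z_{r-1})\in G .$$
Its prediction $\hat y\in[-1,1]$ is a randomized function of $Z_1,\dots,Z_R$. All maps are arbitrary and may depend on the query and an independent seed.

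**Lemma A.1.** *Let $L,T,\kappa,\log N\le M$. For every $(L,T)$-learner there is an $(R,S)$-sum protocol with $S\le(CM)^{3\kappa+7}$ whose risk exceeds that of the learner by at most $e^{-M}/5$.*

*Proof.* **Stability.** Measure a collection of token states by the largest norm among them. The softmax $p$ has directional derivatives
$$Dp[u]_j=p_j(u_j-\bar u),\qquad D^2p[u,u']_j=p_j\big((u_j-\bar u)(u'_j-\bar u')-\mathrm{Cov}_p(u,u')\big),$$
where bars denote $p$-averages. From $\ell^\infty$ to $\ell^1$, these have norm at most $2$ and $5$, whatever the number of tokens. Hence one layer has first and second derivatives at most $e^{CM}$ in the states and $\theta$. In the cached case the same holds in the cached keys and values. Composing $L\le M$ layers gives two facts.

- We have $\|\nabla^2\mathcal L_t\|\le e^{CM^2}$.
- If $\theta$, the cache and every head output are each perturbed by at most $\eta$, then all quantities computed in a pass change by at most $e^{CM^2}\eta$. This includes the thought tokens when the emitted symbols are held fixed.

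**One layer in one round.** We use the polynomial method for attention (see Alman and Song, 2023). Let $B=\lceil C_1M^3\rceil$ for a large absolute constant $C_1$. For $\|q\|,\|k\|\le M$, in multi-index notation,
$$\Big|e^{\langle q,k\rangle}-\sum_{|\alpha|<B}\frac{q^\alpha k^\alpha}{\alpha!}\Big|\le e^{M^2}\Big(\frac{eM^2}{B}\Big)^{B}\le e^{M^2-B},\qquad \sum_\alpha\frac{|q^\alpha|}{\alpha!}=e^{\|q\|_1}\le e^{M^2}.$$
For each head and each $|\alpha|<B$, every example $j\in I_t$ contributes $e^Bk_j^\alpha(1,v_j)$, rounded to integers. For every $\|q\|\le M$, the resulting sums determine $\sum_{j\in I_t}e^{\langle q,k_j\rangle}(1,v_j)$ to within $|I_t|e^{CM^2-B}$.

The softmax denominator is at least $|I_t|e^{-M^2}$, and the exact head output has norm at most $e^M$. So the head output is determined to within $e^{CM^2-B}$. This remains true when the terms of thought tokens are added exactly. Each example can therefore update its approximate state from its own data and the announced sums. A pass takes $L$ rounds and has error at most $e^{CM^2-B}$.

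**One step in $L+1$ rounds.** Let $\tilde\theta_t$ be the simulated parameter, which is a function of the earlier sums. Run the pass simultaneously at $\tilde\theta_t$ and at its shifts by $e^{-B/2}$ in each coordinate. In one further round, sum the per-example losses, multiplied by $e^B$ and rounded. By the Hessian bound, finite differences give $\nabla\mathcal L_t(\tilde\theta_t)$ to within $e^{CM^2-B/2}$. Applying $U_t$ yields
$$\|\tilde\theta_{t+1}-\theta_{t+1}\|\le e^{CM^2}\big(\|\tilde\theta_t-\theta_t\|+e^{-B/2}\big),$$
and so $\|\tilde\theta_T-\theta_T\|\le e^{CM^3-B/2}$. Together with the last pass, we use $T(L+1)+L$ rounds.

For a cached learner, first spend $L$ rounds on the pass at $\theta_0$. From these sums each example can evaluate its own forward computation at any $\theta$, with error $e^{CM^2-B}$. Each step then needs only the round for the losses, and the last pass needs none. The total is $L+T$.

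**Prediction.** Generate the thought tokens from the sums already announced, and couple them with the learner's. While the symbols agree, the next ones differ with probability at most $e^{CM^3-B/2}$. If all agree, the predictions differ by at most the same amount. There are at most $e^M$ symbols, so for $C_1$ large the risks differ by at most $e^{-M}/5$.

**Size.** A round has at most $(M+1)^2M B^\kappa$ integer sums, each of magnitude at most $N(e^{B+M}M^B+1)$. They can be recovered from their residues modulo an integer whose logarithm is at most $CM^4$. Thus $S\le(CM)^{3\kappa+7}$. ∎

## B Splitting the task into levels

**Lemma B.1.** *Let $\lambda\in(0,1)$ and let $Q\ge1/\lambda$ be an integer. There are finite $\sigma$-fields $\mathcal F_0\subseteq\dots\subseteq\mathcal F_R$ of events determined by $f$, with $\mathcal F_0$ trivial, such that $f_r=\mathbb E[f\mid\mathcal F_r]$ satisfies*
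$$\mathbb E\big[\langle f-f_r,\phi\rangle^2\mid\mathcal F_{r-1}\big]\le2\lambda\|\phi\|^2\qquad(1\le r\le R,\ \phi\in L^2(\nu)),\tag{1}$$
$$\mathrm{SQ}_\pi(R,Q)\le\mathbb E\|f-f_R\|^2+8R\lambda^{-5/2}/Q.\tag{2}$$

*Proof.* Condition on an atom of $\mathcal F_{r-1}$ of positive probability. The operator $\phi\mapsto\mathbb E[\langle f,\phi\rangle f]$ is positive semidefinite with trace at most $1$. Let $e_1,\dots,e_n$ be orthonormal eigenfunctions for all its eigenvalues $\lambda_j>\lambda$, so that $n\le1/\lambda$. Since $|f|\le1$,
$$|e_j(x)|=\lambda_j^{-1}\big|\mathbb E[\langle f,e_j\rangle f(x)]\big|\le\lambda_j^{-1/2}.$$
Hence $\phi_j=\sqrt\lambda\,e_j$ is an admissible query.

For each $j$, partition $\mathbb R$ into intervals of length $\lambda^{3/2}$. By averaging over shifts, we can choose the partition so that $\langle f,\phi_j\rangle$ lies within $1/Q$ of an endpoint with conditional probability at most $2\lambda^{-3/2}/Q$. Define $\mathcal F_r$ by splitting the atom according to the intervals containing these $n$ numbers.

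On each new atom, $|\langle f-f_r,e_j\rangle|\le\lambda$. So the projection of $f-f_r$ on the span of the $e_j$ has squared norm at most $n\lambda^2\le\lambda$. For $\phi$ orthogonal to this span,
$$\mathbb E\langle f-f_r,\phi\rangle^2\le\mathbb E\langle f,\phi\rangle^2\le\lambda\|\phi\|^2 .$$
Splitting a general $\phi$ into these two components proves (1).

The algorithm that asks the $\phi_j$ of its current atom finds the correct atom of $\mathcal F_R$ for all valid answers, except on a set of tasks of probability at most $2R\lambda^{-5/2}/Q$. It then outputs $f_R$. The error never exceeds $4$, which gives (2). ∎

## C Events of small memory

For $u:\mathcal X\to[-1,1]$, let $P_u$ be the law of independent pairs $(x_i,b_i)$ with $x_i\sim\nu$, $b_i\in\{\pm1\}$ and $\mathbb E[b_i\mid x_i]=u(x_i)$. Each pair has density $1+b_iu(x_i)$ relative to $P_0$. We write $\mathbb E_0$ for expectation under $P_0$.

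A random function $g$ is *$\lambda$-diffuse* if $|g|\le1$ and $\mathbb E_g\langle g,\phi\rangle^2\le\lambda\|\phi\|^2$ for all $\phi$. By Cauchy–Schwarz, every scalar $w=w(g)$ then satisfies
$$\|\mathbb E_g[w\,g]\|^2\le\lambda\,\mathbb E_g w^2.\tag{3}$$

An event $A$ on $n$ pairs has *memory $D$* if $A=\{s_n=v_*\}$, where $s_0$ is fixed and $s_i$ is a function of $(i,s_{i-1},x_i,b_i)$ with values in a set of size at most $e^D$.

**Lemma C.1.** *Let $g$ be $\lambda$-diffuse, $n\le N$, $\rho=N\lambda\le1$ and $0<\epsilon\le1$. Put*
$$\gamma=2\epsilon\big(2D+2\log(1/\rho)+1\big).$$
*If a fixed event $A$ has memory $D$ and $P_0(A)\ge\rho e^{-D}$, then*
$$\mathbb E_g\Big(1-\frac{P_{\epsilon g}(A)}{P_0(A)}\Big)_+\le\gamma+4N\rho .$$

*Proof.* We may assume $\gamma\le1$ and $n\ge1$. We consider only states of positive $P_0$-probability.

**Truncated likelihood ratios.** Set $a_0=1$ and
$$m_i(v,g)=\mathbb E_0\big[a_{i-1}(s_{i-1},g)(1+\epsilon b_ig(x_i))\mid s_i=v\big],\qquad a_i=\min(m_i,2),\qquad c_i=m_i-a_i .$$
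Then $0\le c_i\le2$. Without truncation, this recursion computes $P_{\epsilon g}(s_i=v)/P_0(s_i=v)$. Hence $m_i$ is at most that ratio.

For $i\le t$, the variables $(s_{i-1},x_i,b_i)$ and $s_t$ are conditionally independent given $s_i$. Therefore
$$\mathbb E_0[m_i(s_i,g)\mid s_t]=\mathbb E_0[a_{i-1}(s_{i-1},g)(1+\epsilon b_ig(x_i))\mid s_t].$$
With $Y_t(g)=\sum_{i\le t}a_{i-1}(s_{i-1},g)\,b_ig(x_i)$, telescoping gives
$$m_t(v,g)=1+\epsilon\,\mathbb E_0[Y_t(g)\mid s_t=v]-\sum_{i=1}^{t-1}\mathbb E_0[c_i(s_i,g)\mid s_t=v].\tag{4}$$

**The middle term.** Call $(t,v)$ *heavy* if $P_0(s_t=v)\ge\rho^2e^{-2D}$. We claim that for heavy $(t,v)$ and either sign,
$$\Pr_g\big(\pm\epsilon\,\mathbb E_0[Y_t(g)\mid s_t=v]>\gamma\big)<\rho.\tag{5}$$
Suppose instead that this set $\mathcal B$ of functions has probability at least $\rho$. Define
$$X_i=\pm b_i\,\mathbb E_g\big[a_{i-1}(s_{i-1},g)\,g(x_i)\mid\mathcal B\big].$$
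Under $P_0$ these are martingale differences with $|X_i|\le2$. Applying (3) with $w=a_{i-1}\mathbf 1_{\mathcal B}/\Pr(\mathcal B)$ bounds their conditional variances by $4\lambda/\rho=4/N$. Since $e^z\le1+z+z^2$ for $|z|\le1$,
$$\mathbb E_0\exp\Big(\tfrac12\sum_{i\le t}X_i\Big)\le(1+1/N)^N\le e .$$
By Jensen's inequality,
$$\mathbb E_0\Big[\sum_{i\le t}X_i\;\Big|\;s_t=v\Big]\le2\log\frac{e}{P_0(s_t=v)}\le\frac\gamma\epsilon .$$
The left side is the average of $\pm\mathbb E_0[Y_t(g)\mid s_t=v]$ over $g\in\mathcal B$, and so exceeds $\gamma/\epsilon$. This contradiction proves (5).

**The truncation loss.** By (4), (5) and $\gamma\le1$, at a heavy state we have $m_t\le2$ except with probability $\rho$ over $g$. Thus $\mathbb E_gc_t(v,g)\le2\rho$ there. At any one time, the states that are not heavy have total probability at most $\rho^2e^{-D}\le\rho P_0(A)$. Consequently
$$\mathbb E_g\,\mathbb E_0[c_i(s_i,g)\mid A]\le4\rho\qquad\text{for every }i .$$

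The pair $(n,v_*)$ is heavy. By (4) and (5), except with probability $\rho$ over $g$,
$$1-\frac{P_{\epsilon g}(A)}{P_0(A)}\le1-m_n(v_*,g)\le\gamma+\sum_{i<n}\mathbb E_0[c_i(s_i,g)\mid A].$$
The left side is always at most $1$. Its positive part therefore has expectation at most $\gamma+\rho+4(n-1)\rho$. ∎

## D One level per round

**Proposition D.1.** *Let $J=R+1$, $\tau\ge2J$ and $0<\lambda<1/N$. Let $f_R$ be as in Lemma B.1, and let $\gamma$ be as in Lemma C.1 with $\epsilon=2J/\tau$ and $D=JRS$. Every $(R,S)$-sum protocol has risk at least*
$$\mathbb E\|f-f_R\|^2-4J^2(\gamma+5N^2\lambda).$$

*Proof.* **Step 1: assigning levels to examples.** Put $f_J=f$ and $\mathcal F_J=\sigma(f)$. Define $g_1=f_1/2$ and $g_j=(f_j-f_{j-1})/2$ for $2\le j\le J$. Then $|g_j|\le1$ and $g_j$ is $\mathcal F_j$-measurable. For $j\ge2$ we have $2g_j=\mathbb E[f-f_{j-1}\mid\mathcal F_j]$. Jensen's inequality and (1) give
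$$g_j\text{ is $\lambda$-diffuse conditionally on }\mathcal F_s,\qquad s\le j-2.\tag{6}$$

Write $b_i=y_i/\tau$. The density of an example is
$$1+\frac{bf(x)}\tau=\frac1J\sum_{j=1}^J\big(1+\epsilon\,b\,g_j(x)\big).$$
We may therefore give each example an independent uniform level $j$, and draw the examples of level $j$ from $P_{\epsilon g_j}$. The levels, the query and the seed are independent of $f$. Fix all of them.

**Step 2: a product formula.** Let $Z_{r,j}$ be the part of $Z_r$ contributed by examples of level $j$, and let $\Pi_r=(Z_{s,j})_{s\le r,\,j\le J}$. This refined transcript determines $Z_1,\dots,Z_r$.

For a value $\varpi$ of $\Pi_r$, let $A_j(\varpi)$ be the following event: for each $s\le r$, the examples of level $j$ contribute $\varpi_{s,j}$ when the maps $\psi_{s,i}$ are evaluated at the history prescribed by $\varpi$. By induction on the round,
$$\{\Pi_r=\varpi\}=\bigcap_{j\le J}A_j(\varpi).$$
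The event $A_j(\varpi)$ involves only the examples of level $j$. It has memory $rS\le D$, since it can be checked by keeping $r$ running sums. It depends on $\varpi$ only through the first $r-1$ rounds and $\varpi_{r,j}$.

For $0\le k\le J$, let $\mathbb P^k$ be the experiment in which $f\sim\pi$, levels $j\le k$ are drawn from $P_{\epsilon g_j}$, and higher levels are drawn from $P_0$. The true experiment is $\mathbb P^J$, and
$$\mathbb P^k(\Pi_r=\varpi\mid f)=\prod_{j\le k}P_{\epsilon g_j}(A_j(\varpi))\prod_{j>k}P_0(A_j(\varpi)).\tag{7}$$

**Step 3: induction on the round.** Let $\Delta_r$ be the maximum, over $k\ge r$, of the total variation distance between the laws of $(f,\Pi_r)$ under $\mathbb P^k$ and $\mathbb P^r$. Then $\Delta_0=0$. For $1\le r\le R$, define
$$W=\min\Big\{1,\ \sum_{j>r}\Big(1-\frac{P_{\epsilon g_j}(A_j(\Pi_r))}{P_0(A_j(\Pi_r))}\Big)_+\Big\}.$$
For nonnegative numbers, $(1-\prod t_j)_+\le\sum(1-t_j)_+$. So (7) gives $\Delta_r\le\mathbb E^rW$.

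The variable $W$ is a function of $f$, $\Pi_{r-1}$ and $(Z_{r,j})_{j>r}$. In particular, it does not involve $Z_{r,r}$. By (7), the conditional probability of $(Z_{r,j})_{j>r}$ given $(f,\Pi_{r-1})$ equals
$$\prod_{j>r}\frac{P_0(A_j(\Pi_r))}{P_0(A_j(\Pi_{r-1}))}$$
under both $\mathbb P^r$ and $\mathbb P^{r-1}$. Since $0\le W\le1$, it follows that
$$\mathbb E^rW\le\mathbb E^{r-1}W+\Delta_{r-1}.$$

Under $\mathbb P^{r-1}$, the transcript $\Pi_r$ is conditionally independent of $f$ given $\mathcal F_{r-1}$. By (6), each $g_j$ with $j>r$ is thus $\lambda$-diffuse conditionally on $\mathcal F_{r-1}$ and $\Pi_r$. Lemma C.1 applies to $A_j(\Pi_r)$ unless $P_0(A_j(\Pi_r))<\rho e^{-D}$.

There are at most $e^D$ refined transcripts. By (7), each exceptional one has $\mathbb P^{r-1}$-probability below $\rho e^{-D}$. For each $j$, the exception therefore has probability at most $\rho$. We conclude that
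$$\Delta_r\le\Delta_{r-1}+J(\gamma+5N\rho),\qquad\text{and so}\qquad\Delta_R\le J^2(\gamma+5N^2\lambda).$$

**Step 4: the risk.** Under $\mathbb P^R$, the prediction is conditionally independent of $f$ given $\mathcal F_R$. Hence
$$\mathbb E^R(\hat y-f(x))^2\ge\mathbb E_f\,(f_R(x)-f(x))^2 .$$
The loss lies in $[0,4]$, so passing to $\mathbb P^J$ costs at most $4\Delta_R$. Averaging over the levels, the seed and the query finishes the proof. ∎

## E Writing answers into the weights

**Lemma E.1.** *Part (b) of Theorem 1.1 holds.*

*Proof.* Fix an $(R,Q)$-algorithm with average error at most $\mathrm{SQ}_\pi(R,Q)+\delta/2$. Write $\phi_r(\cdot\mid\text{history})\in[-1,1]^Q$ for its queries in round $r$, and $\phi_{R+1}$ for its output. The idea of storing answers in blocks of parameters is from Abbe et al. (2021).

**Smoothing.** The seed consists of independent $\omega_1,\dots,\omega_R$, uniform on $[0,1/(4Q)]$. Given raw answers $a=(a_1,\dots,a_{r-1})$ with $a_s\in\mathbb R^Q$, form $[a]$ by adding $\omega_s$ to every coordinate of $a_s$ and rounding to the nearest multiple of $1/Q$ in $[-1,1]$.

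Let $\zeta=\delta/(128RQ^2)$. Choose a smooth $\chi:\mathbb R\to[0,1]$ that vanishes within $\zeta/2$ of $(\mathbb Z+\frac12)/Q$, equals $1$ at distance at least $\zeta$ from that set, and has its first two derivatives bounded by $C\zeta^{-2}$. Then
$$\Phi_r(x;a)=\phi_r(x\mid[a])\prod_{s<r}\prod_{m\le Q}\chi(a_{s,m}+\omega_s)$$
is smooth in $a$, because the product vanishes near every discontinuity of the rounding.

**Full learner.** Let $\theta=(u_0,\dots,u_{T-1})$ with $u_t\in\mathbb R^{(L+1)Q}$, initially zero. We maintain that, at the start of pass $t$, the blocks $u_0,\dots,u_{t-1}$ hold the raw answers of the first $t(L+1)$ rounds and the other blocks are zero.

Layer $\ell$ of pass $t$ handles round $r=t(L+1)+\ell$. It reads the earlier raw answers $a$ from $u_0,\dots,u_{t-1}$ and the state. Its head attends to all examples, with $q=k=0$ and $v_i=y_i(1,\Phi_r(x_i;a))$. Every token receives and stores
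$$\bar y=\frac1N\sum_iy_i,\qquad a_r=\frac1N\sum_iy_i\Phi_r(x_i;a).$$

For $t<T$, let $a'$ collect the $L$ new answers. Let $\Phi$ be the smoothed query of round $(t+1)(L+1)$ at the current history, and let $\mu=\int\Phi\,d\nu$. Use the loss $\frac12(p_i-y_i)^2$ with the training prediction
$$p_i=\bar y-1+\big\langle u_t,\ \big(a',\ \Phi(x_i)-(1-\bar y)\mu\big)\big\rangle .$$
At $u_t=0$, the gradient in every other block vanishes, and the residuals $y_i-p_i=y_i+1-\bar y$ have mean $1$. A gradient step of size $1$ therefore sets
$$u_t=\Big(a',\ \ \frac1N\sum_iy_i\Phi(x_i)+(1-\bar y)\Big(\frac1N\sum_i\Phi(x_i)-\mu\Big)\Big).$$
We take the second component as the raw answer of round $(t+1)(L+1)$. This restores the invariant. In pass $T$ the prediction token attends only to the examples, obtains all $R$ raw answers, and outputs $\Phi_{R+1}(x;a)$.

**Cached learner.** The layers handle rounds $1,\dots,L$ in every pass. Step $t$ uses a fresh block $u_t\in\mathbb R^Q$ and $p_i=\langle u_t,\Phi_{L+t+1}(x_i;a)\rangle$. It sets $u_t=\frac1N\sum_iy_i\Phi_{L+t+1}(x_i;a)$, which is the next raw answer.

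**Size.** All stored coordinates lie in $[-5\tau,5\tau]$. Multiply the maps by smooth cutoffs that equal $1$ on the box of radius $6\tau$ and vanish outside the box of radius $7\tau$. Their values and first two derivatives are then polynomial in $R,Q,\tau,1/\delta$, and all dimensions are at most $RQ+1$. So the learner has size $M$.

**Accuracy.** The algorithm has at most $RQ(2Q+1)^{RQ}$ possible queries $\phi$. By Hoeffding's inequality and the assumption on $N$, with probability at least $1-\delta/16$ we have $|\bar y|\le2$ and, for all these $\phi$,
$$\Big|\frac1N\sum_iy_i\phi(x_i)-\langle f,\phi\rangle\Big|\le\frac1{16Q},\qquad\Big|\frac1N\sum_i\phi(x_i)-\int\phi\,d\nu\Big|\le\frac1{16Q}.$$
The raw answer $a_r$ is independent of $\omega_r$. Hence all factors $\chi$ equal $1$, except with probability $8RQ^2\zeta=\delta/16$.

On these two events every raw answer has error at most $1/(4Q)$. The shift adds at most $1/(4Q)$ and the rounding at most $1/(2Q)$, so all rounded answers are valid. Neither event involves the query. The risk is thus at most $\mathrm{SQ}_\pi(R,Q)+\delta/2+4\cdot\delta/8$. ∎

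## F Proof of Theorem 1.1

Part (b) is Lemma E.1. For part (a), replace the learner by the protocol of Lemma A.1, at a cost of $e^{-M}/5\le\delta/5$. Put $J=R+1\le4M^2$ and
$$\lambda=\frac{\delta}{100J^2N^2}.$$
Then $20J^2N^2\lambda=\delta/5$. For $C$ large, $Q\ge(CRN/\delta)^6$ implies both $Q\ge1/\lambda$ and $8R\lambda^{-5/2}/Q\le\delta/5$.

We have $\log(1/\rho)=O(M)$. The bound on $S$ and the hypothesis on $\tau$ therefore give $\tau\ge2J$ and
$$4J^2\gamma\le\frac{16J^3}{\tau}\big(2J^2S+O(M)\big)\le\frac\delta5 .$$
Proposition D.1 and (2) now yield $\mathcal R\ge\mathrm{SQ}_\pi(R,Q)-4\delta/5$. ∎

## G Proofs of the corollaries

*Proof of Corollary 4.1.* Statement 2 implies statement 1 by Theorem 1.1(b). Conversely, assume statement 1. Enlarge $M$ so that it dominates $L,T,\kappa,\log N$ and $\log(1/\delta)$. It remains polynomial in $d,1/\delta,\log\tau$. Hence $\tau=(2d/\delta)^c$ meets the hypothesis of Theorem 1.1(a) for a large constant $c$. At this noise level $N\le\mathrm{poly}(d,1/\delta)$, so $\mathrm{SQ}_{\pi_d}(R,Q)\le2\delta$ for a polynomial $Q$. ∎

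**Lemma G.1.** *Let $c_\beta(x)=\cos(\sqrt d\langle\beta,x\rangle)$. Then $\mathbb E_\beta\langle c_\beta,\psi\rangle^2\le e^{-d/2}\|\psi\|^2$ for all $\psi$.*

*Proof.* The Gaussian characteristic function gives $\langle c_\beta,c_{\beta'}\rangle=e^{-d}\cosh(d\langle\beta,\beta'\rangle)>0$. The operator $\mathbb E_\beta[c_\beta\otimes c_\beta]$ has the same nonzero eigenvalues as $2^{-d}$ times this Gram matrix. Every row of that matrix sums to $(e^{-1}\cosh1)^d\le e^{-d/2}$. ∎

*Proof of Corollary 4.2.* **Staircase.** Let $F_j=\cos(\sqrt d\,z_{j-1})\sin z_j$. These functions are orthogonal, and for $j\ge2$,
$$\|F_j\|^2=c_d:=\tfrac14(1+e^{-2d})(1-e^{-2}).$$

Once $\beta_{j-1}$ is known, query $\cos(\sqrt d\,z_{j-1})\sin(x^j_m)$ for $m\le d$. This function is orthogonal to every $F_{j'}$ with $j'\ne j$. Its inner product with $f$ is
$$K^{-1}\,\mathbb E[\cos^2(\sqrt d\,z_{j-1})]\;e^{-1}\sinh(\beta_{j,m}),$$
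which has magnitude at least $1/(2eK\sqrt d)$. With $Q=6Kd$, the signs of the answers reveal $\beta_j$. Hence
$$\mathrm{SQ}_\pi(R,6Kd)\le c_d(K-R)_+/K^2 .$$

For the lower bound let $R<K$. In round $r$, answer $\phi$ with the multiple of $1/Q$ nearest to $K^{-1}\sum_{j\le r}\langle F_j,\phi\rangle$. The queries of round $r$ then depend only on $\beta_1,\dots,\beta_{r-1}$. For $j>r$, apply Lemma G.1 to $\beta_{j-1}$ and $\psi=\mathbb E[\phi\sin z_j\mid x^{j-1}]$. Markov's inequality gives
$$\Pr\big(|\langle F_j,\phi\rangle|>1/(2Q)\big)\le4Q^2e^{-d/2}.$$
So all answers are valid except with probability $4K^2Q^3e^{-d/2}$. The output depends only on $\beta_1,\dots,\beta_R$. Given these, every $F_j$ with $j>R$ has mean zero, by the symmetry $\beta_j\to-\beta_j$. Therefore
$$\mathrm{SQ}_\pi(R,Q)\ge c_d(K-R)/K^2-16K^2Q^3e^{-d/2}.$$

**Link shift.** Take $Q=6d$. The query $\sin x_m$ has value $\frac1{2e}\sinh\beta_m$, so one round reveals $\beta$. This gives error zero if the link is known. Otherwise, the output $\frac12\sin\langle\beta,x\rangle$ has error $(1+e^{-2d})/8$. A second round querying $c_\beta$ reveals the sign and gives error zero.

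For the lower bound with one round, answer with the rounded values for $\frac12\sin\langle\beta,x\rangle$. By Lemma G.1 these answers are valid except with probability $Q^3e^{-d/2}$. They are independent of the sign, so
$$\mathrm{SQ}_\pi(1,Q)\ge\tfrac18-4Q^3e^{-d/2}.$$

**Transfer to transformers.** Take $\delta=d^{-3}$ and note that $R\le(d+1)^2$. For large $d$, the stated $M,\tau,N$ satisfy the hypotheses of Theorem 1.1(b) with $Q\le6d^2$. This gives the upper bounds.

The hypotheses of Theorem 1.1(a) hold for every $N\le e^{d/40}$. With $Q=\lceil(CRN/\delta)^6\rceil$ we have $Q^3e^{-d/2}\le\mathrm{poly}(d)\,e^{-d/20}$. Since $K^2\delta\le1/d$, the lower bounds follow. ∎
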